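# The Largest Field Manifold of a Load-Controlled Network: An Asymptotically Sharp Volume Bound and the Coupling Gain $2e/\pi$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear network tuned by $d$ reactive controls produces a set of fields whose volume fixes the number of distinguishable states at high signal-to-noise ratio (SNR). This paper determines how large that volume can be. Suppose that control $i$ acts on $r_i$ ports, and that the network is passive and is probed by $m$ illuminations of unit total power. Then the volume is at most $\frac12\omega_d\prod_i(2mr_i)$, where $\omega_d$ is the volume of the unit $d$-sphere, whatever the electrical size, the mutual coupling, and the quality factors. For each fixed $m$, lossless reciprocal networks reach this bound up to a factor polynomial in $d$. Hence the high-SNR advantage of the best coupled network over the best uncoupled one never exceeds a factor $(2e/\pi)m^2$ in SNR, and tends to this value as $d\to\infty$. The limit is $2.38$ dB for one illumination and grows by $6$ dB with each doubling of $m$. The extremal networks are highly resonant and are specified by their impedance matrices. A second bound controls the number of distinguishable fields at every resolution.

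## I. Introduction

In Electromagnetic Information Theory (EIT), the Number of Degrees of Freedom is valuable because it is universal: it bounds what any source of a given size can do, before the source is designed [1]. Migliore [2] recently developed EIT for systems with a few parametric controls. Their fields form a curved manifold, and its metric volume governs both the number of distinguishable states and the accuracy with which the controls can be estimated.

This parametric theory has no universal bound. In [2], the growth of the volume is assumed to follow a power law and is computed for steered arrays and cylinders. It is also noted there that the simple relation found for these examples does not carry over to load controls. The difficulty is physical. Mutual coupling makes the field a nonlinear function of the loads [3], and a resonance can make its derivatives arbitrarily large. It is therefore not evident how much information a designer can gain by exploiting multiple scattering among the tunable elements.

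The question is relevant to programmable metasurfaces [4]. The pre-log of phase modulation is known for uncoupled elements [5], effective degrees of freedom have been studied in the presence of coupling [6], and performance bounds have been derived for given hardware [7], [8]. Here we optimize over all networks and determine the term that follows the pre-log. For one control, the answer is essentially Spijker's lemma on the length of a rational curve [9], [10]. To our knowledge, the answer for many controls is new.

Our contribution is an upper bound on the volume and a construction that matches its exponential rate. The upper bound follows from integral geometry, once the port currents are kept among the unknowns. Attaining it requires a lossless reciprocal network for which a polynomial system has almost as many real solutions as its degree allows. We obtain such networks by adapting a degeneration method from real Schubert calculus [11], [12].

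The paper has three parts. Section II defines the networks and their volume. Section III states the limits, and Section IV applies them to the arrays of [2]. The appendices contain the proofs.

## II. Load-Controlled Field Families and Their Information Content

### A. Networks and Controls

Consider a linear time-harmonic structure with $R=r_1+\dots+r_d$ tunable ports, where $r_i\ge1$. The control $\theta_i\in\mathbb R$ is the common load reactance of a group of $r_i$ ports. Each setting is probed by $m$ illuminations, observed separately. The currents $\mathbf I\in\mathbb C^{R\times m}$ and the observed field satisfy

$$
[\mathbf Z+\mathrm j\mathbf D(\theta)]\,\mathbf I=\mathbf V,\qquad \Phi(\theta)=F^0+\mathcal F\mathbf I, \tag{1}
$$

where $\mathbf D(\theta)=\operatorname{diag}(\theta_1\mathbb 1_{r_1},\dots,\theta_d\mathbb 1_{r_d})$ and $\mathbb 1$ denotes an identity matrix. The impedance matrix $\mathbf Z$, the voltages $\mathbf V$, the field $F^0$, and the linear map $\mathcal F$ into the observation Hilbert space are fixed and arbitrary. For $m=1$, this is the load model of [2]. The control domain $\Theta$ is the set on which $\mathbf Z+\mathrm j\mathbf D$ is invertible, and the field family is $\mathcal E=\Phi(\Theta)$. We write $\bar r=(r_1\cdots r_d)^{1/d}$.

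We use three classes of networks.

- A network is *admissible* if $\|\Phi\|\le1$ on $\Theta$. Every passive network is admissible when $\|\Phi\|^2$ is the observed outgoing power and the $m$ illuminations have unit **total** power.
- It is *uncoupled* if $\mathbf Z$ has no entries between ports of different controls.
- It is *lossless reciprocal* if

$$
\mathbf Z=\mathbf K^{\mathsf T}\mathbf K+\mathrm j\mathbf X,\qquad \mathbf V=2\mathbf K^{\mathsf T}\mathbf e,\qquad \Phi=\mathbf e-\mathbf K\mathbf I. \tag{2}
$$

In (2), $\mathbf X$ is real symmetric, the real $n\times R$ matrix $\mathbf K$ couples the ports to any finite number $n$ of radiation channels, and the incident waves $\mathbf e\in\mathbb C^{n\times m}$ have unit Frobenius norm. The scattering matrix $\mathbb 1-2\mathbf K(\mathbf Z+\mathrm j\mathbf D)^{-1}\mathbf K^{\mathsf T}$ is symmetric and unitary, so that $\|\Phi\|=1$.

### B. Volume, Capacity, and Fisher Information

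Let $g_{ik}=\operatorname{Re}\langle\partial_i\Phi,\partial_k\Phi\rangle$ be the pullback metric, and let $\mathrm{Vol}_d$ denote $d$-dimensional Hausdorff measure. The area formula gives

$$
\mathcal V(\Phi):=\int_\Theta\sqrt{\det\mathbf g}\,\mathrm d\theta=\int\#\Phi^{-1}(w)\,\mathrm d\mathrm{Vol}_d(w)\ \ge\ \mathrm{Vol}_d(\mathcal E). \tag{3}
$$

The *pullback volume* $\mathcal V$ is the relevant quantity for sensing. In white Gaussian noise of variance $1/\mathrm{SNR}$, the Fisher information matrix is $\mathbf J=2\,\mathrm{SNR}\,\mathbf g$ [2].

The volume of $\mathcal E$ is the relevant quantity for communication. The $\varepsilon$-capacity $C_\varepsilon(\mathcal E)$ is the base-2 logarithm of the largest number of fields at mutual distances greater than $2\varepsilon$. For an admissible network, the closure of $\mathcal E$ is compact and semialgebraic, hence $d$-rectifiable. If its volume is positive, the best-packing theorem of [13] gives

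$$
C_\varepsilon(\mathcal E)=d\log_2\frac1\varepsilon+\log_2\mathrm{Vol}_d(\mathcal E)+a_d+o(1),\qquad\varepsilon\to0, \tag{4}
$$

where $a_d$ depends only on $d$. With $\varepsilon\propto\mathrm{SNR}^{-1/2}$, multiplying the volume by $G^{d/2}$ is thus equivalent, at high SNR, to multiplying the SNR by $G$.

## III. Limits of Load-Controlled Networks

### A. The Largest Volume

Let $\omega_d=2\pi^{(d+1)/2}/\Gamma(\frac{d+1}2)$ be the volume of the unit sphere $S^d$, and set

$$
\overline V=\frac{\omega_d}{2}\prod_{i=1}^d(2mr_i).
$$

**Theorem 1 (Largest field manifold).**

*(a) Every admissible network satisfies*

$$
\mathrm{Vol}_d(\mathcal E)\le\mathcal V(\Phi)\le\overline V. \tag{5}
$$

*(b) For every $m$ there are constants $c_m,b_m>0$ such that, for all $d$ and all $r_1,\dots,r_d$, some lossless reciprocal network satisfies*

$$
\mathrm{Vol}_d(\mathcal E)\ge c_m\,d^{-b_m}\,\overline V. \tag{6}
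$$

*One can take $b_1=3/2$.*

Part (a) is proved in Appendix A, and part (b) in Appendices B–D. No condition on curvature, folding, or injectivity is needed. For fixed $m$, the theorem determines the largest offset in (4) to within $O(\log d)$ bits for all the controls together.

### B. The Coupling Gain

The benchmark without coupling can be found exactly (Appendices A and B).

**Proposition 2 (Uncoupled networks).** *For every $m$, the supremum of $\mathrm{Vol}_d(\mathcal E)$, and of $\mathcal V(\Phi)$, over admissible uncoupled networks is*

$$
V_{\mathrm u}=\prod_{i=1}^d\frac{2\pi r_i}{\sqrt d}.
$$

Define the *coupling gain* by $G=(\sup\mathrm{Vol}_d(\mathcal E)/V_{\mathrm u})^{2/d}$, with the supremum taken over all admissible networks having the given $m$ and $r_i$.

**Corollary 1 (Ultimate coupling gain).** *For all $d$, $m$, and $r_i$, we have $G\le(2e/\pi)m^2$. For fixed $m$, uniformly in the $r_i$,*

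$$
\lim_{d\to\infty}G=\frac{2e}{\pi}\,m^2 .
$$

*The same holds if the supremum is restricted to lossless reciprocal networks.*

*Proof.* With $x=d/2$,

$$
\frac{\overline V}{V_{\mathrm u}}=\Bigl(\frac{2e}{\pi}m^2\Bigr)^{d/2}\,\frac{\sqrt\pi\,(x/e)^x}{\Gamma(x+\frac12)}. \tag{7}
$$

The last factor decreases from $1$ to $1/\sqrt2$ on $x>0$, by the inequality $(\Gamma'/\Gamma)(x+\frac12)>\ln x$ and Stirling's formula. Now apply (5) and (6). ∎

For one illumination, coupling and resonances together are therefore worth at most $2.38$ dB, or $0.40$ bit per control, and this value is approached. Dividing the same power among several illuminations does not help the best uncoupled network. For the best coupled network with many controls, each doubling of $m$ adds one bit per control.

### C. A Limit on Resonant Sensing

Write $e^{\mathrm j\phi_i}=(\mathrm j\theta_i-1)/(\mathrm j\theta_i+1)$, and compute $\mathbf J$ with respect to the load phases $\phi_i$. If the volume $V_{\mathrm u}$ were spread uniformly over the torus of phases, $(\det\mathbf J)^{1/d}$ would equal $J_{\mathrm u}=2\,\mathrm{SNR}\,\bar r^2/d$.

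**Corollary 2 (Sensitivity versus range).** *For every admissible network and every $\gamma>0$, the fraction of the torus on which $(\det\mathbf J)^{1/d}\ge\gamma J_{\mathrm u}$ is at most $\bigl(2em^2/(\pi\gamma)\bigr)^{d/2}$.*

*Proof.* On that set, $\sqrt{\det\mathbf g}\ge\gamma^{d/2}V_{\mathrm u}/(2\pi)^d$. Integrate, and use (5) and (7). ∎

An enhancement by any fixed factor above $(2e/\pi)m^2$ is thus confined to an exponentially small part of the control range.

### D. Finite Resolution

The volume describes the limit $\varepsilon\to0$, which a resonant network may reach very slowly. The following bound, proved in Appendix E, holds at every resolution.

**Theorem 3 (Capacity at every resolution).** *Let $0<\varepsilon<1$. Every admissible network satisfies*

$$
C_\varepsilon(\mathcal E)\le d\log_2\Bigl(\frac{28\,m\bar r}{\varepsilon}\,\ln\frac{6\,m\bar r}{\varepsilon}\Bigr). \tag{8}
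$$

*If $20\varepsilon^2\ln r_i\le1$ for all $i$, some admissible uncoupled network has $C_\varepsilon(\mathcal E)\ge d\,[\log_2(\bar r/\varepsilon)-8]$.*

Unlike the general covering bounds for algebraic sets in [14], (8) does not depend on the number of observed modes.

## IV. Case Study: Loaded and Steered Arrays

The five-dipole array of [2] has two loads. In units of its largest field norm, (5) bounds the length of the tied-load loop by $4\pi$, and the area of the independent-load torus by $8\pi$. The same numbers apply if the loads are placed in a cavity or in a scatterer of any size.

A serially fed array with $r$ tied phase shifters has the normalized field

$$
\psi_r(\phi)=(r+1)^{-1/2}\,(1,e^{\mathrm j\phi},\dots,e^{\mathrm jr\phi}). \tag{9}
$$

Its length over one period exceeds $2\pi r/\sqrt3$, whereas (5) gives the limit $2\pi r$ for $m=1$. Beam steering is therefore within a factor $\sqrt3$ of the best use of $r$ tied elements.

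More generally, fix $d$, $m$, and the incident power, and let each $r_i$ grow at most as $s^\alpha$ with the electrical size $s$. For passive networks, the volume exponent of [2] then satisfies $\nu\le\alpha d$. Electrical size can produce unbounded volume growth only by making room for more tunable ports.

## V. Conclusion

The volume of a passive load-controlled field family is limited by the numbers of controls, tunable ports, and illuminations. For a fixed number of illuminations, the limit is attained up to a polynomial factor in $d$, which identifies the ultimate coupling gain as $(2e/\pi)m^2$.

Attainability is proved for networks, not for a prescribed antenna geometry, and we do not estimate the quality factors or the SNR that it requires. Distributed controls of infinite rank, such as the permittivity of a body, are outside the model.

## Appendix A. Proofs of the Upper Bounds on the Volume

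Counting random intersections to prove Spijker's lemma is the method of Wegert and Trefethen [10]. With several controls, eliminating the currents before counting would give a degree $d!\prod_i2r_i$, and hence a bound on $G$ that grows as $d^2$. We therefore keep the currents as unknowns. Two classical facts are used.

*Crofton formula* [15]. Let $\Psi$ be a smooth map from an open subset of $\mathbb R^d$ to a unit sphere, and let $\mathbf G$ be a standard Gaussian matrix with $d$ rows. The expected number of zeros of $\mathbf G\Psi$ is $2\mathcal V(\Psi)/\omega_d$. By Sard's theorem, almost surely all these zeros are nondegenerate, i.e., have an invertible Jacobian.

*Multihomogeneous Bézout bound* [16]. Split the unknowns of a square polynomial system into groups of sizes $n_0,\dots,n_d$. If equation $l$ has degree at most $k_{li}$ in group $i$, the number of nondegenerate complex solutions is at most the coefficient of $\prod_ih_i^{n_i}$ in $\prod_l\sum_ik_{li}h_i$.

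*Proof of Theorem 1(a).* The fields lie in a finite-dimensional real space. For $\rho>1$, lift them to a unit sphere by

$$
\Psi_\pm=\rho^{-1}\bigl(\Phi,\ \pm\sqrt{\rho^2-\|\Phi\|^2}\,\bigr).
$$

Adding a coordinate cannot decrease the pullback metric, so $\mathcal V(\Psi_\pm)\ge\rho^{-d}\mathcal V(\Phi)$.

Each nondegenerate zero of $\mathbf G\Psi_+$ or $\mathbf G\Psi_-$ gives a distinct nondegenerate solution of the system formed by the real and imaginary parts of the circuit equations (1) and by

$$
y^2+\|F^0+\mathcal F\mathbf I\|^2=\rho^2,\qquad \mathbf G\,(F^0+\mathcal F\mathbf I,\,y)=0.
$$

Indeed, the circuit equations and the quadratic equation have an invertible Jacobian with respect to $(\mathbf I,y)$, since $\theta\in\Theta$ and $y\ne0$.

Take $(\operatorname{Re}\mathbf I,\operatorname{Im}\mathbf I,y)$ as one group, of size $2mR+1$, and each $\theta_i$ as a group of its own. The control $\theta_i$ appears, linearly, in $2mr_i$ circuit equations, and these contain no other control. The Bézout bound is the coefficient of $h_0^{2mR+1}h_1\cdots h_d$ in

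$$
2h_0\cdot h_0^d\prod_i(h_0+h_i)^{2mr_i},
$$

which is $2\prod_i(2mr_i)$. Hence $4\rho^{-d}\mathcal V(\Phi)/\omega_d\le2\prod_i(2mr_i)$. Let $\rho\to1$. ∎

*Proof of the upper bound in Proposition 2.* For an uncoupled network, $\Phi=F^0+\sum_i\Phi_i(\theta_i)$. Each $\Phi_i$ is a proper rational function with a scalar denominator of degree $r_i$.

Any vector function of this kind, plus a constant, has the form (1) with $r_i$ ports and one illumination. To see this, let $-\mathbf Z$ be the companion matrix of the monic denominator $Q(\zeta)$, where $\zeta=\mathrm j\theta_i$. Driving the last port gives the currents $\zeta^l/Q(\zeta)$, $0\le l<r_i$.

Let $\rho_i$ be the radius of the smallest ball containing the curve $\Phi_i$. After a translation and a scaling, (5) with $d=m=1$ bounds its length by $2\pi r_i\rho_i$.

The center of that ball is a convex combination of points of the closure of the curve at distance $\rho_i$ from it. This closure thus carries a probability distribution of variance $\rho_i^2$. Variances of independent vectors add, so $\|\Phi\|\le1$ implies $\sum_i\rho_i^2\le1$. Hadamard's inequality and the arithmetic–geometric mean inequality give

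$$
\mathcal V(\Phi)\le\prod_i2\pi r_i\rho_i\le V_{\mathrm u}.\qquad∎
$$

## Appendix B. Three Operations on Networks

The following elementary operations preserve the form (2), and also preserve the property of being uncoupled. The second uses Foster's form of a reactance function.

*(i) Appending a control.* The one-port with $\mathbf K=1$ and $\mathbf X=0$ traces a circle of length $2\pi$. Place it, with its own channel, beside a network with $d-1$ controls, and give it a fraction $1/d$ of the power. This multiplies $\mathcal V$ by $(1-1/d)^{(d-1)/2}\,2\pi/\sqrt d$, and so leaves $\mathcal V/V_{\mathrm u}$ unchanged.

*(ii) Tying ports.* Suppose that a control $\theta$ acts on one port. Add nonradiating ports $l=1,\dots,r-1$ with the same load $\theta$, fixed self-reactance $-l$, and unit mutual reactance to the original port. Eliminating their currents replaces $\theta$ by

$$
\theta-\sum_{l=1}^{r-1}\frac1{\theta-l}.
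$$

This function maps each of $r$ intervals increasingly onto $\mathbb R$. Hence $\mathcal V$ is multiplied by $r$.

*(iii) Separating equal fields.* Append the rows $\eta\mathbb 1_R$ to $\mathbf K$, and zero rows to $\mathbf e$. The new field $\Phi_\eta$ determines $\mathbf I$. By (1), $\mathbf I$ determines $\theta_i$ unless all currents of group $i$ vanish, in which case $\partial_i\Phi_\eta=0$. Thus $\Phi_\eta$ is injective on the set where $\det\mathbf g\ne0$, and equality holds in (3). As $\eta\to0$, the metric converges pointwise on $\Theta$, so Fatou's lemma gives

$$
\liminf_{\eta\to0}\mathrm{Vol}_d(\mathcal E_\eta)\ge\mathcal V(\Phi).
$$

Applying (i), (ii), and (iii) to a single one-port completes the proof of Proposition 2. Operations (ii) and (iii) also reduce Theorem 1(b) to a lower bound on $\mathcal V$ with all $r_i=1$.

## Appendix C. A Network with Many Nonradiating Settings

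The method of adding one condition at a time, at successively smaller scales, comes from real Schubert calculus. It appears in the work of Sottile [11] and of Eremenko and Gabrielov [12, Sec. 1.3]. The new elements here are a recursion in which each step costs one load and its realization by a symmetric matrix. The proof does not use the results of those papers.

Let $p,\kappa\ge1$ and $q=p\kappa$. The number of standard Young tableaux of rectangular shape $p\times\kappa$ is

$$
f=q!\prod_{a=0}^{p-1}\frac{a!}{(\kappa+a)!}\ \ge\ c(p)\,p^{q}\,\kappa^{-(p^2-1)/2}, \tag{10}
$$

with $c(p)>0$, by the hook-length formula and Stirling's formula.

For a real matrix $\mathbf X_0$ of order $p+q$, split into blocks of sizes $p$ and $q$, and for $\vartheta\in\mathbb R^q$, put

$$
\mathbf U(\vartheta)=\begin{pmatrix}\mathbb 1_p\\-(\mathbf X_{22}+\operatorname{diag}\vartheta)^{-1}\mathbf X_{21}\end{pmatrix}
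$$

wherever the inverse exists. Its columns are the currents obtained by driving the first $p$ ports and loading the others with $\vartheta$.

**Lemma 1.** *There are a real symmetric matrix $\mathbf X_0$ and a real $\kappa\times(p+q)$ matrix $\mathbf B$ such that the map $\vartheta\mapsto\mathbf B\mathbf U(\vartheta)\in\mathbb R^{\kappa\times p}$ has at least $f$ nondegenerate zeros.*

*Idea of the proof.* We encode the currents as polynomials, whose first $\kappa$ coefficients are the radiated amplitudes. Each new load can raise one of $p$ orders of vanishing at the origin, provided that the orders stay distinct. Each sequence of such choices gives a different real setting.

*Step 1: orders of vanishing.* The nonzero elements of a $p$-dimensional space of real polynomials vanish at $t=0$ to exactly $p$ different orders $\mu_1<\dots<\mu_p$. Any nearby space has a unique basis

$$
t^{\mu_b}+\sum_{l\notin\mu}c_{bl}\,t^l,\qquad b=1,\dots,p. \tag{11}
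$$

The spaces with orders $\mu$ form a submanifold $O_\mu$, defined by the vanishing of the *lower coefficients* $c_{bl}$, $l<\mu_b$. There are $|\mu|=\sum_b(\mu_b-b+1)$ of these.

For $\tau>0$ and $y\in\mathbb R$, define the injective linear map

$$
T_{\tau,y}x=t\,x(t)+y\,x(\tau)-(tx)'(\tau).
$$

Let $\Lambda_0$ be the space of polynomials of degree less than $p$, and let

$$
\Lambda_i(y_1,\dots,y_i)=T_{\tau_i,y_i}\Lambda_{i-1}(y_1,\dots,y_{i-1}).
$$

For $|\mu|=i$, call $y^0\in\mathbb R^i$ a *$\mu$-point* if $\Lambda_i(y^0)\in O_\mu$ and the lower coefficients are local coordinates at $y^0$. The single point of $\mathbb R^0$ is a $(0,\dots,p-1)$-point.

*Claim.* Let $y^0$ be a $\mu$-point. Let $\lambda$ be obtained from $\mu$ by increasing one entry $\mu_a$ by one, and suppose that $\lambda$ is strictly increasing. For all small $\tau=\tau_{i+1}$ there is a $\lambda$-point, which tends to $(y^0,\mu_a+1)$ as $\tau\to0$.

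*Step 2: reduction of the claim to a model.* Substitute $t\to\tau t$ in (11) and divide by $\tau^{\mu_b}$. Use the rescaled lower coefficients $z_{bl}=\tau^{l-\mu_b}c_{bl}$ as coordinates. For bounded $z$, the corresponding $(y_1,\dots,y_i)$ tends to $y^0$. The rescaled basis is smooth in $(z,\tau)$ up to $\tau=0$, where it equals

$$
t^{\mu_b}+\sum_{l<\mu_b,\ l\notin\mu}z_{bl}\,t^l .
$$

These bases parametrize all the spaces $\Lambda(z)$ whose nonzero elements have *degrees* $\mu_1,\dots,\mu_p$.

The substitution turns $T_{\tau,y}$ into $T_{1,y}$, up to multiplication of the nonconstant monomials by $\tau$. Rescaling monomials preserves $O_\lambda$. By the implicit function theorem, it therefore suffices to show that $(z,y)\mapsto T_{1,y}\Lambda(z)$ meets $O_\lambda$ transversally at some point with $y=\mu_a+1$.

*Step 3: solution of the model.* For $T=T_{1,\mu_a+1}$, we have $Tt^l=t^{l+1}+\mu_a-l$. Set $x_a=t^{\mu_a}$, so that $Tx_a=t^{\mu_a+1}$. For $b\ne a$ with $\mu_b\ge1$, set

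$$
x_b=t^{\mu_b}+\alpha_bt^{\mu_b-1},\qquad\alpha_b=-\frac{\mu_a-\mu_b}{\mu_a+1-\mu_b}.
$$

Since $\mu$ and $\lambda$ are strictly increasing, $\alpha_b$ is finite and nonzero, and $Tx_b=t^{\mu_b+1}+\alpha_bt^{\mu_b}$. If $b\ne a$ and $\mu_b=0$, set $x_b=1$; then $Tx_b=t+\mu_a$ with $\mu_a\ne0$. The $x_b$ span some $\Lambda(z)$, and its image lies in $O_\lambda$.

To prove transversality, consider a variation $(\dot z,\dot y)$ whose image is tangent to $O_\lambda$. Follow it with monic basis polynomials $x_b$ of degree $\mu_b$, and put $P_b=T_{1,y}x_b$. Then

$$
\dot P_b=T\dot x_b+\dot y\,x_b(1),\qquad\deg\dot P_b\le\mu_b .
$$

Tangency means that, modulo $t^{\lambda_b}$, $\dot P_b$ is a combination of the $P_{b'}$ with $b'<b$. We may subtract the same combination of the $x_{b'}$ from $\dot x_b$, since this only changes the choice of monic basis. We can thus assume that $t^{\lambda_b}$ divides $\dot P_b$.

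For $b=a$, the degree bound forces $\dot P_a=0$. Its nonconstant part gives $\dot x_a=0$, and its constant part then gives $\dot y=0$.

For $b\ne a$, it follows that $T\dot x_b=\beta t^{\mu_b}$ for some $\beta$. If $\mu_b=0$, this gives $\dot x_b=0$. Otherwise $\dot x_b=\beta t^{\mu_b-1}$, and the constant term gives $\beta(\mu_a+1-\mu_b)=0$, so $\beta=0$.

Hence $(\dot z,\dot y)=0$. The number of parameters equals the codimension of $O_\lambda$, so the intersection is transversal and the claim follows.

*Step 4: counting.* Choose $\tau_1,\dots,\tau_q$ in turn, each small enough for the claim to apply to all the finitely many points already constructed. Different predecessors give different points, and all coordinates can be kept positive.

For $\lambda=(\kappa,\dots,\kappa+p-1)$, we obtain one $\lambda$-point for each path from $(0,\dots,p-1)$ to $\lambda$ through strictly increasing sequences. These paths are the $f$ tableaux in (10). At each such point, the first $\kappa$ coefficients of any smoothly varying basis of $\Lambda_q$ have a nondegenerate zero.

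*Step 5: the network.* For $v\in\mathbb R^{p+q}$, define polynomials that depend linearly on $v$:

$$
x^{(0)}=\sum_{l=1}^pv_lt^{l-1},\qquad x^{(i)}=t\,x^{(i-1)}+v_{p+i}-(tx^{(i-1)})'(\tau_i).
$$

Let $\mathbf Bv$ consist of the first $\kappa$ coefficients of $x^{(q)}$. Define $\mathbf L$ by $(\mathbf Lv)_{p+i}=x^{(i-1)}(\tau_i)$, with the first $p$ rows equal to zero. It is strictly lower triangular.

For $\vartheta_i=-1/y_i$, the equations $(\mathbf Lv)_{p+i}+\vartheta_iv_{p+i}=0$ state that $x^{(i)}=T_{\tau_i,y_i}x^{(i-1)}$. Step 4 thus gives $f$ nondegenerate zeros, with $\mathbf L$ in place of $\mathbf X_0$.

To obtain symmetry, let $\mathbf H=\operatorname{diag}(\eta,\eta^2,\dots,\eta^{p+q})$. By triangularity,

$$
\mathbf L_\eta:=\mathbf L+\mathbf H^{-1}\mathbf L^{\mathsf T}\mathbf H=\mathbf L+O(\eta).
$$

The zeros therefore persist for $\mathbf L_\eta$ when $\eta>0$ is small. The matrix $\mathbf X_0=\mathbf H\mathbf L_\eta=\mathbf H\mathbf L+\mathbf L^{\mathsf T}\mathbf H$ is symmetric, and gives the same $\mathbf U$ when each $\vartheta_i$ is replaced by $\eta^{p+i}\vartheta_i$. ∎

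## Appendix D. Proof of Theorem 1(b)

*Idea of the proof.* We couple the network of Lemma 1 weakly to the illuminations. Each nonradiating setting becomes a narrow resonance, as for a bound state in the continuum. Across one resonance, the field takes almost every value allowed by energy conservation and reciprocity. The volume of these values is thus swept $f$ times.

*Step 1: the network.* Take $p=2m$ and $\kappa\ge m$ in Lemma 1. Let $\mathbf E=(\mathbb 1_p\ \ 0)$, and for $\delta>0$ set

$$
\mathbf K=\begin{pmatrix}\delta\mathbf E\\\mathbf B\end{pmatrix},\qquad
\mathbf e_0=\begin{pmatrix}\xi\\0\end{pmatrix}\in\mathbb R^{(p+\kappa)\times m},\qquad
\xi=\begin{pmatrix}\mathbb 1_m\\0\end{pmatrix}\in\mathbb R^{p\times m}.
$$

The incident waves are $\mathbf e=\mathbf e_0/\sqrt m$. We compute with $\mathbf e_0$ and restore the factor $m^{-1/2}$ in Step 4.

Load all $p+q$ ports. For each pair $a<b\le p$, add a nonradiating port with load $\theta_{ab}$ and unit mutual reactance to ports $a$ and $b$. Also add a fixed real symmetric matrix $\Xi^0$ to the first block of $\mathbf X_0$. Eliminating the added currents gives the total reactance matrix

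$$
\mathbf A=\mathbf X_0+\begin{pmatrix}\Xi&0\\0&\operatorname{diag}\vartheta\end{pmatrix},\qquad
\Xi_{ab}=\Xi^0_{ab}-\frac1{\theta_{ab}}\quad(a<b).
$$

The diagonal of $\Xi$ is set freely by the first $p$ loads. Hence $\Xi$ can be any real symmetric matrix whose off-diagonal entries all differ from those of $\Xi^0$. Choose $\Xi^0$ so that this open set contains $-\mathbf E\mathbf X_0\mathbf U(\vartheta)$ for each of the $f$ zeros of Lemma 1.

The network has the form (2), with all $r_i=1$ and

$$
d=q+\tfrac12p(p+1)=2m\kappa+m(2m+1). \tag{12}
$$

*Step 2: reaching a prescribed field.* Split $w\in\mathbb C^{(p+\kappa)\times m}$ into blocks $w'$ and $w''$ with $p$ and $\kappa$ rows, and put $c=\xi-w'$. Let $\mathcal W$ be the set of $w$ such that

$$
w^*w=\mathbb 1_m,\qquad\xi^{\mathsf T}w'\ \text{is symmetric},\qquad\det(\operatorname{Re}c\ \ \operatorname{Im}c)\ne0 .
$$

Fix $w\in\mathcal W$ and write $\mathbf Y=\delta\mathbf I$. By (1) and (2), the network produces $w$ when

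$$
\mathbf E\mathbf Y=c,\qquad\mathbf B\mathbf Y=-\delta w'',\qquad\mathbf A\mathbf Y=-\mathrm j\delta\,\mathbf K^{\mathsf T}(\mathbf e_0+w). \tag{13}
$$

Near a zero of Lemma 1, the first equation and the last $q$ rows of the third determine $\mathbf Y=\mathbf U(\vartheta)c+O(\delta)$, smoothly in $(\vartheta,\delta)$. The second equation becomes

$$
\mathbf B\mathbf U(\vartheta)\,c+O(\delta)=0 .
$$

Right multiplication by $c$ is a real-linear isomorphism from $\mathbb R^{\kappa\times p}$ onto $\mathbb C^{\kappa\times m}$. By the implicit function theorem, for small $\delta$ this equation has a real solution $\vartheta$ near each of the $f$ zeros.

The first $p$ rows of the third equation then prescribe $\Xi c$, and so determine a unique real matrix $\Xi$. It tends to $-\mathbf E\mathbf X_0\mathbf U$, evaluated at the zero, as $\delta\to0$.

*Step 3: the solution is a valid setting.* The first two equations of (13) read $\mathbf K\mathbf Y=\delta(\mathbf e_0-w)$. With the third equation and the definition of $\mathcal W$, this gives

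$$
\mathbf Y^{\mathsf T}\mathbf A\mathbf Y=-\mathrm j\delta^2(\mathbb 1_m-w^{\mathsf T}w),\qquad
\mathbf Y^*\mathbf A\mathbf Y=-\mathrm j\delta^2(\mathbf e_0^*w-w^*\mathbf e_0).
$$

The first matrix is symmetric and the second is Hermitian. Since $\mathbf A-\mathbf A^{\mathsf T}=\mathbf E^{\mathsf T}(\Xi-\Xi^{\mathsf T})\mathbf E$, we obtain

$$
c^{\mathsf T}(\Xi-\Xi^{\mathsf T})c=0,\qquad c^*(\Xi-\Xi^{\mathsf T})c=0.
$$

The columns of $c$ and $\bar c$ form a basis of $\mathbb C^p$, so $\Xi$ is symmetric. By the choice of $\Xi^0$, it is realized by loads when $\delta$ is small.

The setting also belongs to $\Theta$. If $(\mathbf K^{\mathsf T}\mathbf K+\mathrm j\mathbf A)v=0$, multiplying by $v^*$ and taking real parts gives $\mathbf Kv=0$. Hence $\mathbf Ev=0$ and $\mathbf Av=0$. The invertibility of $\mathbf X_{22}+\operatorname{diag}\vartheta$ then gives $v=0$.

*Step 4: the volume.* Each $w\in\mathcal W$ thus has at least $f$ preimages for all sufficiently small $\delta$. By (3) and Fatou's lemma,

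$$
\liminf_{\delta\to0}\mathcal V(\Phi)\ \ge\ f\,m^{-d/2}\,\mathrm{Vol}_d(\mathcal W). \tag{14}
$$

For $m=1$, $\mathcal W$ is the sphere $S^d$ minus a null set, and (10) gives $f\ge\mathrm{const}\cdot2^dd^{-3/2}$.

For general $m$, the blocks $w'$ with $\xi^{\mathsf T}w'$ symmetric form a real vector space of dimension $3m^2+m$. The determinant condition excludes only a null set of them, since it is polynomial and holds when $w'$ has upper half $0$ and lower half $\mathrm j\mathbb 1_m$. Restrict to $\|w'\|^2<1/d$. The allowed $w''$ are

$$
Q\,(\mathbb 1_m-w'^*w')^{1/2},\qquad Q\in\mathcal S:=\{Q\in\mathbb C^{\kappa\times m}:Q^*Q=\mathbb 1_m\}.
$$

The dimension of $\mathcal S$ is $2m\kappa-m^2$, so the two dimensions add up to (12). Each fiber has volume at least $(1-1/d)^{d/2}\,\mathrm{Vol}(\mathcal S)\ge\frac12\mathrm{Vol}(\mathcal S)$.

Under a 1-Lipschitz projection, the total volume is at least the integral of the fiber volumes, by the coarea formula. Apply this to $w\mapsto w'$ and then to the successive columns of $Q$. With a constant depending only on $m$,

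$$
\mathrm{Vol}_d(\mathcal W)\ge\mathrm{const}\cdot d^{-(3m^2+m)/2}\prod_{l=0}^{m-1}\omega_{2(\kappa-l)-1}.
$$

Each index in the product is $d/m+O_m(1)$, and $\ln\omega_k=\frac k2\ln\frac{2\pi e}k+O(\ln(k+1))$. Therefore

$$
\ln\bigl[m^{-d/2}\mathrm{Vol}_d(\mathcal W)\bigr]\ge\ln\omega_d-O_m(\ln d).
$$

By (10), $\ln f\ge d\ln(2m)-O_m(\ln d)$. For small $\delta$, (14) now gives the required lower bound on $\mathcal V$ when $d$ has the form (12).

*Step 5: all $d$ and $r_i$.* Any other large $d$ is reached by appending fewer than $2m$ controls through operation (i). This preserves $\mathcal V/V_{\mathrm u}$, and by (7) it changes $\overline V/V_{\mathrm u}$ by a factor bounded in terms of $m$. The finitely many small $d$ are covered by uncoupled networks, after decreasing $c_m$. Operations (ii) and (iii) complete the proof. ∎

## Appendix E. Proof of Theorem 3

The upper bound estimates the rank of a polynomial kernel by a Hilbert function, an idea used for kernel approximation in [17]. We use Chardin's bound [18]: on an irreducible variety of dimension $k$ and degree $\Delta$, the polynomials of degree at most $n$ span a space of dimension at most $\Delta\binom{n+k}{k}$.

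*Step 1: degree.* The real coordinates of $\Phi$ are rational in $\theta$. The complex Zariski closure $\mathcal Y$ of $\mathcal E$ is therefore irreducible, of some dimension $k\le d$. Choose $k$ controls whose derivatives are independent at some setting, and freeze the others there. The image remains Zariski dense in $\mathcal Y$.

A generic affine subspace of codimension $k$ meets $\mathcal Y$ transversally in $\deg\mathcal Y$ points. Each comes from a nondegenerate complex solution of the $2mR$ real circuit equations together with $k$ affine equations in the currents. The Bézout count of Appendix A, without the quadratic equation, gives $\deg\mathcal Y\le(2m\bar r)^d$.

*Step 2: rank.* Let $F_1,\dots,F_M\in\mathcal E$ have mutual distances greater than $2\varepsilon$. Let $n=\lceil\ln(2M)/(2\varepsilon)\rceil$, let $\mathsf T_n$ be the Chebyshev polynomial, and put

$$
P(u)=\mathsf T_n\Bigl(\frac{1+\varepsilon^2-u/2}{1-\varepsilon^2}\Bigr)\Big/\mathsf T_n\Bigl(\frac{1+\varepsilon^2}{1-\varepsilon^2}\Bigr).
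$$

Then $P(0)=1$, and $|P|\le2e^{-2n\varepsilon}\le1/M$ on $[4\varepsilon^2,4]$. The matrix $[P(\|F_a-F_b\|^2)]$ is strictly diagonally dominant, hence invertible. The $M$ polynomials $P(\|\cdot-F_b\|^2)$, of degree $2n$, are thus linearly independent on $\mathcal Y$, and

$$
M\le(2m\bar r)^d\binom{2n+d}{d}\le\bigl[2em\bar r\,(1+2n/d)\bigr]^d .
$$

Put $u=(\ln M)/d$ and $a=\ln(2em\bar r/\varepsilon)>1.69$. Since $1+2n/d\le(u+4)/\varepsilon$, we have $u\le a+\ln(u+4)$. The inequality $\ln(u+4)\le\ln4+u/4$ then gives $u+4\le5a$. Hence $u\le a+\ln(5a)$, which implies (8).

*Step 3: lower bound.* Take $\Phi=d^{-1/2}(\psi_{r_1}(\phi_1),\dots,\psi_{r_d}(\phi_d))$, with $\psi_r$ as in (9). Block $i$ is rational in $\theta_i$ with denominator $(1+\mathrm j\theta_i)^{r_i}$. By the realization in Appendix A, this is an admissible uncoupled network; any further illuminations are set to zero.

For $|\phi|\le\pi$,

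$$
\|\psi_r(\phi)-\psi_r(0)\|^2\ge\tfrac1{10}\min(1,r^2\phi^2).
$$

For $|\phi|\le\pi/r$, this follows from $|e^{\mathrm jl\phi}-1|\ge2l|\phi|/\pi$. For larger $|\phi|$, the inner product of the two vectors has modulus at most $[(r+1)\sin(\pi/2r)]^{-1}\le1/\sqrt2$.

If $20\varepsilon^2\ln r\le1$, the mean of $\exp(-\|\psi_r(\phi)-\psi_r(0)\|^2/\varepsilon^2)$ over a uniform phase is therefore at most

$$
e^{-1/(10\varepsilon^2)}+\frac{\sqrt{10\pi}}{2\pi}\,\frac\varepsilon r\le\frac{4\varepsilon}r ,
$$

where we used $e^{-1/(20\varepsilon^2)}\le\min(1/r,\sqrt5\,\varepsilon)$.

By Markov's inequality, a ball of radius $2\varepsilon$ centered on $\mathcal E$ contains a fraction at most $(4e^4\varepsilon/\bar r)^d$ of the phase settings. The balls of this radius around a maximal packing cover $\mathcal E$. Since $4e^4<2^8$, the lower bound follows. ∎

## References

[1] O. M. Bucci and G. Franceschetti, "On the degrees of freedom of scattered fields," *IEEE Trans. Antennas Propag.*, vol. 37, 1989.

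[2] M. D. Migliore, "Parametric electromagnetic information: Field-manifold geometry and the stability of learned field representations," arXiv:2608.07928, 2026.

[3] R. F. Harrington, "Reactively controlled directive arrays," *IEEE Trans. Antennas Propag.*, vol. 26, 1978.

[4] P. del Hougne, M. Di Renzo, O. D. Miller, and D. A. B. Miller, "Electromagnetic information theory for programmable metasurfaces," arXiv:2611.02935, 2026.

[5] H. V. Cheng and W. Yu, "Degree-of-freedom of modulating information in the phases of reconfigurable intelligent surface," arXiv:2112.13787.

[6] P. del Hougne, "Effective electromagnetic degrees of freedom in backscatter MIMO systems," arXiv:2512.06799, 2025.

[7] A. Salmi, V. Viikari, and P. del Hougne, "Electromagnetically consistent bounds on information transfer in real-world RIS-parametrized wireless channels," arXiv:2601.20017, 2026.

[8] P. del Hougne, "Electromagnetic bounds on realizing targeted MIMO transfer functions in real-world systems with wave-domain programmability," arXiv:2602.14152, 2026.

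[9] M. N. Spijker, "On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem," *BIT*, vol. 31, 1991.

[10] E. Wegert and L. N. Trefethen, "From the Buffon needle problem to the Kreiss matrix theorem," *Amer. Math. Monthly*, vol. 101, 1994.

[11] F. Sottile, "The special Schubert calculus is real," *Electron. Res. Announc. Amer. Math. Soc.*, vol. 5, 1999.

[12] A. Eremenko and A. Gabrielov, "Elementary proof of the B. and M. Shapiro conjecture for rational functions," arXiv:math/0512370.

[13] S. V. Borodachov, D. P. Hardin, and E. B. Saff, "Asymptotics of best-packing on rectifiable sets," *Proc. Amer. Math. Soc.*, vol. 135, 2007.

[14] Y. Zhang and J. Kileel, "Covering number of real algebraic varieties and beyond: Improved bounds and applications," arXiv:2311.05116.

[15] R. Howard, "The kinematic formula in Riemannian homogeneous spaces," *Mem. Amer. Math. Soc.*, vol. 106, no. 509, 1993.

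[16] A. Morgan and A. Sommese, "A homotopy for solving general polynomial systems that respects $m$-homogeneous structures," *Appl. Math. Comput.*, vol. 24, 1987.

[17] J. M. Altschuler and P. A. Parrilo, "Kernel approximation on algebraic varieties," *SIAM J. Appl. Algebra Geom.*, vol. 7, 2023.

[18] M. Chardin, "Une majoration de la fonction de Hilbert et ses conséquences pour l'interpolation algébrique," *Bull. Soc. Math. France*, vol. 117, 1989.
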